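# FRACTIONAL DEGREES OF FREEDOM IN LOCALLY CONIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which chi-square laws are limits of likelihood ratio statistics for two nested locally conic models. The law $\chi^2_\nu$ occurs if and only if $\nu\ge 1$, and $\nu$ need not be an integer. The examples are finite dimensional, and for Gaussian observations the law is exact. When one density is tested against a model, all sufficiently large real $\nu$ occur, but an interval to the right of $1$ is excluded. In particular, Cochran's decomposition holds with fractional degrees of freedom for certain closed cones.

## 1. Introduction

This paper is concerned with a converse to the theorem of Wilks (1938). In a regular model, twice the log-likelihood ratio has a chi-square limit, whose number of degrees of freedom is a dimension. Dacunha-Castelle and Gassiat (1997) replaced the linear space of scores by a cone, whose base is a Donsker class of unit vectors with no smoothness or convexity required. This freedom raises a question. If the limit is exactly $\chi^2_\nu$, the gamma law with shape $\nu/2$ and scale $2$, must $\nu$ be an integer? If not, which values are possible?

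Earlier work goes from the geometry to the law. Chernoff (1954) expressed the limit through distances to tangent cones, and Liu and Shao (2003) give a general version under loss of identifiability. When one cone is linear and the other convex, the limit is a mixture of chi-square laws with integer degrees of freedom, see Shapiro (1985) and McCoy and Tropp (2014). Drton (2009) showed that semi-algebraic singularities produce minima of chi-square variables and Wishart eigenvalues. Further limits are found in Concordet (2026) and Ekvall et al. (2026). Fractional degrees of freedom are familiar as approximations (Satterthwaite (1946)). To our knowledge, they have not been obtained as exact limits in this theory.

To see the difficulty, let $Q$ be the squared distance from a standard Gaussian vector to a cone, and put

$$\psi(t)=E\exp\{(1-t^2)Q/2\},\qquad t>0. \tag{1.1}$$

We want $\psi(t)=t^{-\nu}$. A half-space gives $(1+1/t)/2$, and any convex cone gives a polynomial in $1/t$. A fractional power as $t\to\infty$ can be obtained by removing from the sphere infinitely many small holes, as in the fractal sprays of Lapidus and Pomerance (1996). But we need an identity for all $t$. It also involves the large holes, which are few and cannot be given real weights.

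We proceed by taking products of cones, which multiplies the transforms. The first step is a cone of $\mathbb R^3$ with one large hole, whose shape can be adjusted to realize *every* small perturbation of its transform in a Banach algebra. The other factors then need only be approximately right, since the first one cancels their errors.

Section 2 recalls the framework. Section 3 states the main results, for nested models and then for a simple hypothesis. Section 4 discusses the meaning of $\nu$, and Section 5 lists what remains open. The proofs are collected in Section 6.

## 2. Locally conic models and cones

A locally conic model at $g_0$ is a family of densities $g_{(\theta,\beta)}$, $\theta\ge0$, equal to $g_0$ exactly when $\theta=0$. We work under the assumptions of Theorem 3.1 of Dacunha-Castelle and Gassiat (1997), and use the following consequences.

The closure $\mathcal D$ of the set of scores $g'_{(0,\beta)}/g_0$ is a compact subset of the unit sphere of $H=L^2(g_0)$. The centered Gaussian process $\xi$ whose covariance is the scalar product has continuous paths on $\mathcal D$. For two nested models, with $\mathcal D_0\subset\mathcal D_1$ and maximal log-likelihoods $T_n(0)$, $T_n(1)$, their Theorems 3.1 and 3.6 give, under $g_0$,

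$$2\big(T_n(1)-T_n(0)\big)\ \Longrightarrow\ Q=h_1^2-h_0^2,\qquad h_i=\sup_{d\in\mathcal D_i}(\xi_d)_+ . \tag{2.1}$$

For the simple hypothesis $\{g_0\}$, we set $h_0=0$.

Let now $C_0\subset C_1$ be closed cones of $\mathbb R^N$, not necessarily convex, and let $Z$ be standard Gaussian. For $\mathcal D_i=C_i\cap S^{N-1}$, the limit is

$$Q=\operatorname{dist}^2(Z,C_0)-\operatorname{dist}^2(Z,C_1). \tag{2.2}$$

**Comments.** Every such pair comes from statistical models.

- In the Gaussian models $\mathcal N(\theta\beta,I)$, $0\le\theta\le1$, $\beta\in\mathcal D_i$, the statistic equals (2.2) at $Z=\sqrt n\,\bar X$ whenever $|\bar X|\le1$. Without the bound on $\theta$, it has the law of $Q$ for every $n$.
- One may also use simple mixtures. Take $g_0$ uniform on $N+1$ points, identify $\mathbb R^N$ with the centered functions in $H$, and consider $(1-\pi)g_0+\pi g_0(1+\epsilon\beta)$ for a small fixed $\epsilon>0$.

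## 3. The possible chi-square limits

### 3.1. Two nested models

**Theorem 3.1.** *Let $\nu>0$ be real. There exist nested locally conic models for which the limit (2.1) is $\chi^2_\nu$ if and only if $\nu\ge1$. For every $\nu\ge1$, this law is obtained from a pair of closed cones in some $\mathbb R^N$.*

### 3.2. One density against a model

A simple hypothesis leaves only one cone to choose. Fractional values are still possible.

**Theorem 3.2.** *There exists $\nu_0$ with the following property. For every real $\nu\ge\nu_0$, there are an integer $N>\nu$ and a closed cone $C\subset\mathbb R^N$ such that*

$$|Z|^2-\operatorname{dist}^2(Z,C)\quad\text{and}\quad\operatorname{dist}^2(Z,C)$$

*are independent, with laws $\chi^2_\nu$ and $\chi^2_{N-\nu}$. In particular, $\chi^2_\nu$ is a limit law for a simple hypothesis.*

For a linear space $C$, this is the decomposition of Cochran (1934). If a Gaussian vector has mean in $C$ and covariance an unknown multiple of the identity, the likelihood ratio test of a zero mean is therefore an exact $F$ test with $\nu$ and $N-\nu$ degrees of freedom.

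The range of Theorem 3.1 cannot be reached, however.

**Theorem 3.3.** *There exists $\nu_1>1$ such that, for $1<\nu<\nu_1$, no locally conic model has the limit $\chi^2_\nu$ for a simple hypothesis.*

## 4. Degrees of freedom and dimension

In Theorem 3.2, $\nu$ is still a dimension. Let $\mathcal D=C\cap S^{N-1}$. For all $r\le\pi/2$, the normalized volume of the $r$-neighborhood of $\mathcal D$ is $P(W\le\sin^2r)$, where $W$ has law $\mathrm{Beta}((N-\nu)/2,\nu/2)$. This is the tube formula of a great sphere of dimension $\nu-1$, and $\mathcal D$ has Minkowski dimension $\nu-1$.

**Remark 4.1.** An integer value of $\nu$ does not imply regularity. Let $U$ be uniform on $[0,1]$ and $V$ an independent random sign. Consider the densities $1+\theta d_\beta$ with respect to their joint law, where

$$d_\beta(u,v)=v\,(2\cdot 1_{u\le\beta}-1),\qquad 0\le\beta\le1,\quad 0\le\theta\le1/2 .$$

These densities are not continuous in $\beta$, but a binomial computation shows that the statistic is $n^{-1}(\max_\beta\sum_i d_\beta(U_i,V_i))^2+o_P(1)$. It converges to $(2\max_{[0,1]}B-B_1)^2$ for a Brownian motion $B$. This is $\chi^2_3$ by the theorem of Pitman (1975), although the scores span an infinite dimensional space.

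In finite dimension, integer values are forced if the law is also required to hold at contiguous points. In the Gaussian model over $C$, the statistic for the true value $\mu/\sqrt n$ is distributed as $\Lambda_\mu=|Z|^2-\operatorname{dist}^2(\mu+Z,C)$.

**Proposition 4.2.** *Let $C\subset\mathbb R^N$ be a closed cone. If the law of $\Lambda_\mu$ is the same for all $\mu\in C$, then it is $\chi^2_k$ for an integer $k\ge0$.*

## 5. Possible extensions

For simple hypotheses the classification is incomplete. We do not know which values between $\nu_1$ and $\nu_0$ occur, and our proof gives no numerical value for $\nu_0$. We have not tried to minimize $N$. Finally, the cones are built for the purpose. It would be interesting to find a fractional example as simple as that of Remark 4.1.

## 6. Proofs

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions.

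**Proof of Theorem 3.1.** *Necessity.* Suppose that $Q$ is $\chi^2_\nu$. For $x\in H$, put $h_i(x)=\sup_{\mathcal D_i}\langle d,x\rangle_+$. By compactness of $\mathcal D_1$, these functions are weakly continuous on the unit ball. So $h_1^2-h_0^2$ has there a maximum $\lambda\le1$. The large deviation upper bound for Gaussian measures (Ledoux (1996), Chapter 4), applied in $C(\mathcal D_1)$, gives

$$\limsup_{u\to\infty} u^{-2}\log P(Q\ge u^2)\le-1/(2\lambda).$$

Hence $\lambda=1$. There is thus $e\in\mathcal D_1$ with $\langle e,d\rangle\le0$ for all $d\in\mathcal D_0$.

The variable $Y=\sup_{\mathcal D_0}(\xi_d-\langle d,e\rangle\xi_e)_+$ is finite and independent of $\xi_e$. On $\{\xi_e>0\}$ we have $Q\ge\xi_e^2-Y^2$. Therefore $P(Q>u^2)\gtrsim u^{-1}e^{-u^2/2}$ for large $u$. The tail of $\chi^2_\nu$ has order $u^{\nu-2}e^{-u^2/2}$, so $\nu\ge1$.

*Sufficiency.* Call (1.1) a *pair transform* if $Q$ is of the form (2.2), and a *cone transform* if moreover $C_1=\mathbb R^N$. Both classes are stable under multiplication and contain $1/t$. It is enough to realize $t^{-1-p}$ for a fixed $p\in(0,1)$.

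Let $\Pi=\{\operatorname{Re}t>0\}$, and let $D$ denote the operator $x\,\partial_x$ in the variable at hand. Let $\mathcal A_0$ be the space of holomorphic functions on $\Pi$, real on $(0,\infty)$, of the form

$$f(t)=\alpha_0+\frac{\alpha_1}{1+t}+\frac{r(t)}{(1+t)^2},\qquad \|f\|_0:=|\alpha_0|+|\alpha_1|+\sup_\Pi|r|<\infty .$$

Let $\mathcal A$ be the space with norm $\|f\|=\|f\|_0+\|Df\|_0+\frac12\|D^2f\|_0$. Both are Banach algebras, and

$$\|f(\cdot/y)\|_0\lesssim(1+y)^2\|f\|_0,\qquad y>0. \tag{6.1}$$

Let $\mathcal L$ be the set of $f\in\mathcal A$ such that $e^f$ is a pair transform. It is stable under addition. Define

$$\phi_\sigma(t)=\frac{\sigma+1/t}{\sigma+1},\qquad F_\sigma=\log\frac{\phi_\sigma}{\phi_1}+p\log\frac{\phi_\sigma}{\phi_4}\in\mathcal A,$$

so that

$$t^{-1-p}=\phi_1\phi_4^{\,p}\cdot(t\phi_\sigma)^{-1-p}\cdot e^{F_\sigma}. \tag{6.2}$$

Each factor is treated by one lemma.

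**Lemma 6.1.** *There is $\epsilon>0$ such that $\phi_1\phi_4^{\,p}e^f$ is a cone transform in $\mathbb R^3$ whenever $f\in\mathcal A$, $f(1)=0$ and $\|f\|\le\epsilon$.*

**Lemma 6.2.** *Fix $\gamma>0$ small enough. For all small $\sigma>0$ there is $f_\sigma\in\mathcal A$ such that $(t\phi_\sigma)^{-\gamma}e^{f_\sigma}$ is a cone transform, and $\|f_\sigma\|\to0$ as $\sigma\to0$.*

**Lemma 6.3.** *For $0<\sigma<1$, $F_\sigma$ belongs to the closure $\overline{\mathcal L}$ of $\mathcal L$ in $\mathcal A$.*

Take $\gamma=(1+p)/L$ with $L$ a large integer. Choose $\sigma$ with $L\|f_\sigma\|\le\epsilon/2$, and then $F\in\mathcal L$ with $\|F-F_\sigma\|\le\epsilon/2$. The function $f=F_\sigma-F-Lf_\sigma$ vanishes at $1$ and has norm at most $\epsilon$. By (6.2),

$$\big(\phi_1\phi_4^{\,p}e^f\big)\,\big((t\phi_\sigma)^{-\gamma}e^{f_\sigma}\big)^L\,e^F=t^{-1-p},$$

and the left side is a pair transform. □

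From now on, an angle $a\in(0,\pi/2)$ is also described by $y=\cot a$ or $c=\cos a$. We put $\omega(y)=1-y/\sqrt{1+y^2}=1-c$.

**Proof of Lemma 6.1.** *Step 1: a family of cones.* Let $\kappa>2\pi$ be a $C^1$ function of $y$, tending to infinity as $y\to0$. Define $\eta\in(0,\pi/2)$ by $\kappa=4(\eta+\cot\eta)$, and assume

$$\int_0^{\pi/2}\kappa\,da<4\pi,\qquad D_y\kappa\le4\cot^3\eta\,\cos^2a. \tag{6.3}$$

We construct a cone whose transform satisfies

$$\frac{\psi(t)-1}{1-t^2}=\int_0^\infty\frac{U(y)\,dy}{(t^2+y^2)^{3/2}},\qquad U(y)=\frac1{4\pi}\int_0^y\frac{\kappa(v)\,dv}{(1+v^2)^{3/2}}. \tag{6.4}$$

Put $\vartheta=\int_a^{\pi/2}da'/\sin\eta$. Since $1/\sin\eta\le\eta+\cot\eta$, this variable ranges over an interval $(0,\vartheta_0)$ with $\vartheta_0<\pi$. Regard $a$ as a function of $\vartheta$, extended evenly, and by $0$ for $\vartheta_0\le|\vartheta|\le\pi$. A dot denotes $d/d\vartheta$.

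On $(0,\vartheta_0)$ we have $\dot c=\sin a\sin\eta$, which tends to $0$ at both ends. The second condition in (6.3) is equivalent to

$$c+\ddot c=\cos\eta\,(\cos a\cos\eta+\dot\eta\sin a)\ge0. \tag{6.5}$$

So $c(\vartheta)$ is the $C^1$ support function of a compact convex subset $B$ of the unit disc, with $0\in B$. Let $C$ be the cone over $\{x\in S^2:(x_1,x_2)\in B\}$.

Let $x=(x',x_3)\in S^2\setminus C$ with $x_3>0$. Its nearest point in $C\cap S^2$ is $(q,\sqrt{1-|q|^2})$, where $q$ maximizes the strictly concave function $\langle q,x'\rangle+x_3\sqrt{1-|q|^2}$ on $B$. We have $|q|<1$. The point $q$ is characterized by the gradient being a positive multiple of an outer normal $e=(\cos\vartheta,\sin\vartheta,0)$ at $q$, and then $q=ce+\dot c\dot e$.

Consequently, up to a null set, $S^2\setminus C$ consists of four mirror images of the region parameterized injectively by

$$x=\cos(a-r)\,e+\sin(a-r)(\sin\eta\,\dot e+\cos\eta\,e_3),\qquad 0<\vartheta<\vartheta_0,\quad 0<r<a,$$

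and $r$ is the angular distance to $C$. The Jacobian is $\cos(a-r)\cos\eta+\dot\eta\sin(a-r)$. It is nonnegative at $r=a$, and at $r=0$ by (6.5), hence everywhere. Integrate it in $\vartheta$, by parts for the second term, using $\eta\to0$ as $\vartheta\to0$. The image of the area under $r$ has density $\int_r^{\pi/2}\cos(a-r)\,\kappa\,da$.

Since $\operatorname{dist}(Z,C)=|Z|\sin r$, we obtain

$$\psi(t)-1=\frac1{4\pi}\int_0^{\pi/2}\kappa\int_0^a\big[(\cos^2r+t^2\sin^2r)^{-3/2}-1\big]\cos(a-r)\,dr\,da .$$

The inner integral equals $(1-t^2)\sin a\int_y^\infty(t^2+v^2)^{-3/2}dv$. This gives (6.4).

*Step 2: the case $f=0$.* We have

$$\phi_4^{\,p}=(4/5)^p+\int_0^{1/4}\frac{\varpi(s)\,ds}{t+s},\qquad\varpi(s)=(4/5)^p\,\frac{\sin\pi p}{\pi}\Big(\frac1{4s}-1\Big)^p,$$

and $\int\varpi=(4/5)^pp/4\le1/4$. Hence

$$\frac{\phi_1\phi_4^{\,p}-1}{1-t^2}=\frac1{2t(t+1)}+\frac12\int_0^{1/4}\frac{\varpi(s)\,ds}{(1+s)\,t(t+s)}.$$

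For $U(y)=y/\sqrt{s^2+y^2}$, the first integral in (6.4) is $1/(t(t+s))$. So (6.4) holds for $\psi=\phi_1\phi_4^{\,p}$ with

$$\kappa_0(y)=2\pi+2\pi\int_0^{1/4}\frac{s^2}{1+s}\Big(\frac{1+y^2}{s^2+y^2}\Big)^{3/2}\varpi(s)\,ds .$$

Using $|da|=dy/(1+y^2)$ and $\sqrt{1+y^2}\le1+y$, we get $\int\kappa_0\,da\le\pi^2+\pi/2<4\pi$.

The integrand decreases in $y$ to a positive limit. For $y\le1$, we bound it and its derivative on $y/16\le s\le y/8$, where $\varpi(s)\asymp y^{-p}$. This gives

$$\kappa_0-2\pi\gtrsim1+y^{-p},\qquad -D\kappa_0\gtrsim y^{-p}\,1_{y\le1}. \tag{6.6}$$

*Step 3: perturbation.* The function $R=\phi_1\phi_4^{\,p}(e^f-1)/(1-t^2)$ is holomorphic on $\Pi$, because $f(1)=0$. For $j\le2$ and suitable real $\alpha,\alpha'$,

$$|D^jR|\lesssim\epsilon|t|^{-1-p}\quad(|t|\le3),\qquad|D^j(R-\alpha t^{-2}-\alpha't^{-3})|\lesssim\epsilon|t|^{-4}\quad(|t|\ge2).$$

Define the real $C^2$ function

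$$U_1(y)=\frac{y^2}\pi\int_{-\pi/2}^{\pi/2}R(ye^{iu})\,e^{3iu/2}(2\cos u)^{-1/2}du .$$

Cauchy's beta integral states that

$$\frac1\pi\int_{-\pi/2}^{\pi/2}e^{i(3/2-\lambda)u}(2\cos u)^{-1/2}du=\frac{\sqrt\pi}{\Gamma(\lambda/2)\,\Gamma((3-\lambda)/2)}. \tag{6.7}$$

For $1+p<\operatorname{Re}\lambda<2$, this is the reciprocal of $\int_0^\infty t^{\lambda-1}(1+t^2)^{-3/2}dt$. In the same strip, rotating the contour shows that the Mellin transform of $R(ye^{iu})$ is $e^{-i\lambda u}$ times that of $R$. Comparing Mellin transforms, we get

$$R(t)=\int_0^\infty U_1(y)(t^2+y^2)^{-3/2}dy .$$

Also $U_1(0+)=0$. Thus (6.4) holds for $\psi=\phi_1\phi_4^{\,p}e^f$ with $\kappa=\kappa_0+\kappa_1$, where $\kappa_1=4\pi(1+y^2)^{3/2}U_1'$.

By (6.7), the terms $\alpha t^{-2}$ and $\alpha't^{-3}$ contribute $\alpha$ and $0$ to $U_1$. Therefore

$$|\kappa_1|+|D\kappa_1|\lesssim\epsilon(1+y^{-p}).$$

For small $\epsilon$, (6.6) gives $\kappa-2\pi\gtrsim1+y^{-p}$, and the first condition in (6.3) persists. The second holds for $y\le1$ because $D\kappa\le0$ there. It holds for $y\ge1$ because $D\kappa\lesssim\epsilon$, while $\cot\eta$ and $\cos a$ are bounded below. Step 1 applies. □

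The remaining constructions use spherical caps. Write $f^\circ=f-f(1)$ and

$$Sw(t)=\frac1\pi\int_0^\infty\frac{w(s)\,ds}{t^2+s^2},\qquad\mathcal E(v,\tau)=\int_0^\infty e^{-(1+\tau^2)u^2/2-uv}\,du .$$

By partial fractions,

$$(1+\lambda t)^{-1}=S\big[2\lambda s^2/(1+\lambda^2s^2)\big]. \tag{6.8}$$

**Lemma 6.4.** *Let $G\ge0$ be the support function of a compact set of unit vectors of $\mathbb R^k$. The cone $C=\{(x_0,\zeta):x_0\le yG(\zeta)\}$ has transform*

$$P(Z\in C)+\frac{\sin^ka}{(2\pi)^{(k+1)/2}\cos a}\int_{\mathbb R^k}\mathcal E(G(\zeta),t/y)\,e^{-(G(\zeta)^2\cos^2a+|\zeta|^2\sin^2a)/2}\,d\zeta . \tag{6.9}$$

*If $G(\zeta)=|\zeta|$, the complement of $C$ is the cone over a cap of radius $a$, and the second term is $\sin^{k-1}a\;S[(1-y^2/s^2)_+^{(k-1)/2}]$.*

*Proof.* The complement of $C$ is an intersection of half-spaces, so the distance to $C$ is $(x_0\sin a-G(\zeta)\cos a)_+$. Replace $x_0$ by the variable $u$ equal to $y$ times this distance, and replace $\zeta$ by $\zeta\sin a$. This gives (6.9). For the last assertion, insert

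$$e^{-uv}=u\int_0^\infty(2\pi x)^{-1/2}e^{-xu^2/2-v^2/(2x)}dx,$$

integrate in $u$ and $\zeta$, and set $1+x=s^2/y^2$. □

We take $k=11$ to have enough derivatives. A cap then contributes $b(y)K_y$, where

$$b(y)=(1+y^2)^{-5},\qquad w_y(s)=(1-y^2/s^2)_+^5,\qquad K_y(t)=Sw_y(t)=y^{-1}K_1(t/y).$$

The function $K_1$ is holomorphic for $|t|<1$, and $\pi K_1-(1+t^{-2})^5t^{-1}\arctan t$ is a polynomial in $t^{-2}$ without constant term. So $D^jK_1$ is bounded on $\Pi$ for $j\le3$, and for $|t|>1$ there is a convergent expansion

$$K_1(t)=\frac1{2t}+\frac{k_2}{t^2}+\frac{k_3}{t^3}+\cdots. \tag{6.10}$$

**Proof of Lemma 6.2.** *Step 1: a mixture of caps.* Let $\varrho(y)=24y(1+y^2)^{-7}$. The substitution $u=(s^2-y^2)/(1+y^2)$ gives $\int w_y(s)\varrho(y)\,dy=2s^2/(1+s^2)$. By (6.8) and scaling, $(1+xt)^{-1}=\int K_y(t)\varrho(xy)\,dy$.

If $X$ has law $\mathrm{Beta}(\gamma,1-\gamma)$, then $E(1+Xt)^{-1}=(1+t)^{-\gamma}$. For $\lambda\in[1/2,2]$ we thus have

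$$\lambda(1+\sigma t)^{-\gamma}=\int K_y(t)\,m(dy),\qquad m(dy)=\lambda\,E\varrho(\sigma Xy)\,dy .$$

From the beta density, with absolute constants for $\gamma\le1/2$,

$$E\varrho(Xu)\asymp\gamma\min(u,u^{-\gamma}). \tag{6.11}$$

*Step 2: discretization.* Define consecutive intervals $I_j=[e_{j-1},e_j]$, with $e_0=0$, by the condition

$$m(I_j)=b(y_j),\qquad y_j=\text{barycenter of } m \text{ on } I_j .$$

As $e_j$ grows, the left side increases from $0$ to infinity and the right side decreases. So $e_j$ is unique and depends continuously on $\lambda$.

Since $b$ is bounded below on bounded sets, $e_j\to\infty$. For the same reason, $e_1\to\infty$ as $\sigma\to0$, uniformly in $\lambda$. From (6.11) we get $y_1\asymp e_1$. As the masses $m(I_j)$ decrease, $m([0,e_{j+1}])\le2m([0,e_j])$, and (6.11) gives $e_{j+1}\lesssim e_j$ for $j\ge1$. These constants are absolute.

Put $\Psi=\sum_jb(y_j)K_{y_j}$ and

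$$P_y(t)=K_y(t)-\frac1{2(1+t)}-\frac{1/2+k_2y}{(1+t)^2}.$$

The subtracted terms are affine in $y$, so

$$\Psi-\lambda(1+\sigma t)^{-\gamma}=\sum_j\int_{I_j}(P_{y_j}-P_y)\,m(dy). \tag{6.12}$$

Let $|u|_*=\max_{j\le2}\sup_\Pi|1+t|^3|D^ju|$. Use (6.10) for $|t|\ge2\max(1,y)$, and the boundedness of $D^jK_1$ elsewhere. This gives $|P_y|_*\lesssim y^{-1}+y^2$ for all $y$, and $|\partial_yP_y|_*\lesssim y$ for $y\ge1$. The norm $|\cdot|_*$ of (6.12) is therefore at most a constant times

$$\int_0^1\frac{m(dy)}y+e_1^2\,b(y_1)+\int_{e_1}^\infty y^{-9}dy\ \lesssim\ \sigma+e_1^{-8}.$$

The series converges uniformly in $\lambda$, so $\Psi(1)$ is continuous in $\lambda$. For small $\sigma$ we can choose $\lambda$ such that $\Psi(1)=1$, and then $\lambda\to1$. It follows that $(t\phi_\sigma)^\gamma\Psi\to1$ in $\mathcal A$. Let $f_\sigma$ be its logarithm.

*Step 3: packing.* Let $V(a)$ be the normalized volume of a cap of radius $a$ in $S^{11}$, and let $\cot a_j=y_j$. Then $V(a_j)=b(y_j)K_{y_j}(1)$, so $\sum_jV(a_j)=1$. We place disjoint open caps of radii $a_1>a_2>\cdots$ one after the other. There is room for the $j$th cap if $\sum_{i<j}V(a_i+a_j)<1$, that is, if

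$$\sum_{i<j}\big(V(a_i+a_j)-V(a_i)\big)<\sum_{i\ge j}V(a_i).$$

Since $V'$ is proportional to $\sin^{10}$, the left side is

$$\lesssim m([0,y_j])/y_j\lesssim\gamma\min(1,(\sigma y_j)^{-\gamma}).$$

Since $K_y(1)\gtrsim1/y$ for $y\ge1$, and $e_{i+1}\lesssim e_i$, the right side is

$$\gtrsim\int_{y_j}^\infty m(dy)/y\gtrsim\min(1,(\sigma y_j)^{-\gamma}).$$

The constants are absolute, so all the caps can be placed when $\gamma$ is small.

Let $C$ be the cone over the complement of their union. It is closed and negligible, and it contains the boundary of each cap. Its transform is therefore the sum $\Psi$ of the contributions of the caps. □

**Proof of Lemma 6.3.** *Step 1: a bound on $S$.* We claim that

$$\|Sw\|\lesssim[w]:=\max_{j\le3}\,\sup_s\,(s^{-3/2}+s^{3/2})|D^jw(s)|. \tag{6.13}$$

We have $DSw=S(Dw-w)$ and $t^2Sw=\pi^{-1}\int w-S(s^2w)$. So it suffices to bound $Sv$ on $\Pi$ when $|v|+|Dv|\le\min(s^{3/2},s^{1/2})$.

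Outside $[|t|/2,2|t|]$, use $|t^2+s^2|\ge3s^2/4$. Inside, use $|v(s)-v(|t|)|\le\big|s-|t|\big|$ and $|t^2+s^2|\ge|t|\,\big|s-|t|\big|$. There remains $v(|t|)\,t^{-1}[\arctan(s/t)]_{|t|/2}^{2|t|}$, which is bounded. This proves (6.13).

*Step 2: compactly supported $w$.* We show that $(Sw)^\circ\in\overline{\mathcal L}$ if $w\ge0$ is $C^4$ with compact support in $(0,\infty)$.

Let $C\subset\mathbb R^{12}$ be the cone with one cap removed, and let $Q'$ be the squared distance to it. For an integer $m\ge6$, set

$$C_0=C\times\mathbb R^{2m},\qquad C_1=C_0\cup(\mathbb R^{12}\times\{0\}).$$

Then $Q=(Q'-Y)_+$, where $Y$ is an independent $\chi^2_{2m}$ variable. By Lemma 6.4, $Q'/2$ has density $\pi^{-1}b(y)\int w_y(s)e^{-(1+s^2)q}ds$ on $q>0$. Hence this pair has transform

$$1+(Sv_y)^\circ,\qquad v_y(s)=b(y)\,w_y(s)\,(2+s^2)^{-m}.$$

In the variables $u=\log(2+s^2)$ and $x=\log(2+y^2)$,

$$v_y=\epsilon_m(x)\,s^{-10}k_m(u-x),\qquad0<\epsilon_m(x)\le2^{5-m}.$$

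Here $k_m$ is the probability density proportional to $(e^u-1)_+^5e^{-mu}$. It is that of a sum of six independent exponential variables with rates $m-5,\dots,m$. So it is an approximate identity, and $\|k_m\|_{C^4}\lesssim m^5$.

Let $W(u)=s^{10}w(s)$. For functions $W_1$ vanishing to the left of the support of $W$, we have $[s^{-10}W_1]\lesssim\|W_1\|_{C^3}$. Now $k_m*W\to W$ in $C^3$.

Replace $W(x)\,dx$ by $O(m^6)$ masses at points $x_i$ of its support, moving mass by at most $m^{-6}$. This changes the convolution by $O(1/m)$ in $C^3$. Round each mass down to an integer multiple $n_i\epsilon_m(x_i)$. This changes it by $O(m^{11}2^{-m})$. Writing $f_i=(Sv_{y_i})^\circ$, we get from (6.13)

$$\sum_i n_if_i\to(Sw)^\circ,\qquad\max_i\|f_i\|\lesssim m^52^{-m},\qquad\sum_i n_i\|f_i\|\lesssim m^5 .$$

So the elements $\sum_in_i\log(1+f_i)$ of $\mathcal L$ converge to $(Sw)^\circ$.

*Step 3: conclusion.* By (6.8), $F_\sigma=(Sw)^\circ$ with

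$$w(s)=\Big(\int_\sigma^1+\,p\int_\sigma^4\Big)\frac{2s^2}{1+\lambda^2s^2}\,d\lambda .$$

For $y\ge1/\sigma$, the function $w-w(\infty)w_y$ is nonnegative and $C^4$. It is $O(\min(s^2,s^{-2}))$, and so are its images under $D^j$, $j\le4$. Smooth cutoffs of it converge for $[\,\cdot\,]$. By Step 2, $F_\sigma-w(\infty)K_y^\circ\in\overline{\mathcal L}$.

Finally, $\|K_y\|\lesssim y$ by (6.1). So the element $\lfloor w(\infty)/b(y)\rfloor\log(1+b(y)K_y^\circ)$ of $\mathcal L$ is within $O(y^{-8})$ of $w(\infty)K_y^\circ$. Add the two and let $y\to\infty$. □

**Proof of Theorem 3.2.** Lemma 6.3 was the only step that used two cones. Let $\mathcal L'$ be the set of $f\in\mathcal A$ such that $e^f$ is a cone transform. We replace that lemma by the following one.

**Lemma 6.5.** *For $0<\sigma<1$, $F_\sigma$ belongs to the closed convex cone generated by $\mathcal L'$ in $\mathcal A$.*

Choose $L$, $\gamma$ and $\sigma$ as before. Taking rational coefficients in Lemma 6.5, we find an integer $J\ge1$ and $F\in\mathcal L'$ with $\|F/J-F_\sigma\|\le\epsilon/2$. With $f=F_\sigma-F/J-Lf_\sigma$,

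$$\big(\phi_1\phi_4^{\,p}e^f\big)^J\big((t\phi_\sigma)^{-\gamma}e^{f_\sigma}\big)^{JL}e^F=t^{-J(1+p)}.$$

So there is a cone $C\subset\mathbb R^N$, with $N\ge3J$, such that $\operatorname{dist}^2(Z,C)$ is $\chi^2_{N-\nu}$ for $\nu=N-J(1+p)>0$.

Write $\operatorname{dist}^2(Z,C)=|Z|^2W$, where $W\in[0,1]$ is independent of $|Z|$. Its moments identify the law of $W$ as $\mathrm{Beta}((N-\nu)/2,\nu/2)$. Hence $|Z|^2(1-W)$ and $|Z|^2W$ are independent, with the stated laws.

Let $E_N$ be the set of $\nu\in(0,N)$ for which such a cone exists in $\mathbb R^N$. It is closed in $(0,N)$, by Hausdorff compactness of the nonempty closed subsets of the sphere. We have shown that the countably many relatively closed sets $\{p:N-J(1+p)\in E_N\}$, $N\geq 3J$, cover $(0,1)$. By Baire's theorem, some $E_N$ contains an interval. The union of the $E_N$ is stable under addition, so it contains a half-line. □

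**Proof of Lemma 6.5.** *Step 1: an exact representation.* Take $k=2$ and $G=|\cdot|$ in Lemma 6.4. The second term is $\sin a/\big(2(y+\sqrt{y^2+t^2})\big)$, and the first is $(1+c)/2$. So the transform is $e^{\ell(y,t/y)}$, where

$$\ell(y,\tau)=\log\frac{(1+c)(1+c\varsigma)}{2c(1+\varsigma)},\qquad\varsigma=\sqrt{1+\tau^2}.$$

Differentiating in $y$ at fixed $t$, one checks that

$$\ell(y,t/y)=\int_y^\infty\omega(v)\big[(t^2+v^2)^{-1/2}-(1+v^2)^{-1/2}\big]dv .$$

As $y\to0$, the left side tends to $\log\phi_1$. Since $\phi_\sigma(t)=\phi_1(\sigma t)/\phi_1(\sigma)$, the function $\log\phi_\sigma$ is the same integral over $(0,\infty)$ with $\omega(\sigma v)$ in place of $\omega(v)$. By Fubini's theorem,

$$F_\sigma(t)=\int_0^\infty\ell(y,t/y)\,\mu(y)\,\frac{dy}y,\qquad\mu=D_y\,\frac{(1+p)\,\omega(\sigma y)-p\,\omega(4y)}{\omega(y)}. \tag{6.14}$$

The function $-D\log\omega=c(1+c)$ increases with $y$. So $\omega(\sigma y)/\omega(y)$ increases and $\omega(4y)/\omega(y)$ decreases, whence $\mu\ge0$. Expanding at $0$ and at infinity, $|D^j\mu|\lesssim\min(y,y^{-2})$.

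*Step 2: truncation.* Let $\Phi(y,\tau)$ be a compactly supported $C^2$ function of $y$ with values in $\mathcal A_0$. The substitution $y=t/\tau$ moves derivatives in $t$ onto the first variable, so

$$\Big\|\int\Phi(y,\cdot/y)\frac{dy}y\Big\|\le\sum_{j\le2}\int\big\|(D_y^j\Phi)(y,\cdot/y)\big\|_0\frac{dy}y . \tag{6.15}$$

We claim that $\|(D_y^j\ell)(y,\cdot/y)\|_0\lesssim1+\log^+(1/y)$ for $j\le2$. Note that $D_y=c(1-c^2)\partial_c$.

For $y\ge1$, the claim follows from (6.1), since $\ell$ is a smooth $\mathcal A_0$-valued function of $c$, vanishing at $c=1$, and $1-c\lesssim y^{-2}$. For $y\le1$, put $\Delta=c\varsigma$, which equals $\sin a\sqrt{y^2+t^2}$ at $\tau=t/y$. Then

$$\ell=\log\frac{1+c}2+\log\frac{1+\Delta}{c+\Delta},\qquad c\,\partial_c\ell=\frac c{1+c}-\frac1{1+\Delta},\qquad c\,\partial_c\Delta=\Delta .$$

Use $\operatorname{Re}\Delta\ge0$ when $|t|\le4$, and expand in $1/t$ when $|t|\ge4$. This proves the claim.

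By (6.15), smooth cutoffs of $\mu$ in (6.14) give functions converging to $F_\sigma$ in $\mathcal A$. We may therefore assume that $\mu$ is supported in a compact interval $I\subset(0,\infty)$.

*Step 3: smoothing.* The functions $\ell(y,\cdot)$ are not in $\mathcal A$, because of the branch points $\pm i$. So we apply Lemma 6.4 on $\mathbb R^2\times\mathbb R^9$ with

$$G_\delta(\zeta)=\sqrt{1-\delta^2}\,|\zeta_1|+\delta|\zeta_2|,\qquad0\le\delta\le1/2 .$$

Write (6.9) as $\Psi_\delta(y,t/y)$, so that $\Psi_0=e^\ell$.

We have $\mathcal E(v,\tau)=\varsigma^{-1}\mathcal M(v/\varsigma)$, where $\mathcal M(z)=\int_0^\infty e^{-u^2/2-uz}du$. Integration by parts gives $|\mathcal M^{(i)}(z)|\lesssim(1+|z|)^{-i-1}$ for $\operatorname{Re}z\ge0$. Moreover, $D_\tau^j\mathcal E$ is a linear combination of the functions $\tau^{2i}\varsigma^{-1-2i}\mathcal M^{(2i)}(v/\varsigma)$, $i\le j$. Use the bound on $\mathcal M^{(2i)}$ for $|\tau|\le2$, and Taylor's formula at $0$ for $|\tau|\ge2$. This yields

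$$\|D_\tau^j\mathcal E(v,\cdot)\|_0\lesssim v^{-1-2j}+v .$$

The bound on $\mathcal M'$ also shows that $v\mapsto\mathcal E(v,\cdot)$ is continuous from $(0,\infty)$ to $\mathcal A_0$.

Since $G_\delta\ge|\zeta_1|/2$ and $|\zeta_1|^{-1}$ is locally integrable, dominated convergence gives $\Psi_\delta\to\Psi_0$ in $C^2(I;\mathcal A_0)$. For small $\delta$ we can thus define $\ell_\delta=\ell+\log(e^{-\ell}\Psi_\delta)$, and $\ell_\delta\to\ell$ in the same space. By (6.15),

$$\int\ell_\delta(y,\cdot/y)\,\mu(y)\frac{dy}y\ \longrightarrow\ \int\ell(y,\cdot/y)\,\mu(y)\frac{dy}y\quad\text{in }\mathcal A .$$

For $\delta>0$ we have $G_\delta\ge\delta|\zeta|$, and $|\zeta|^{-7}$ is locally integrable in $\mathbb R^{11}$. So $D_\tau^j\Psi_\delta$ is continuous from $I$ to $\mathcal A_0$ for $j\le3$. The same holds for $D_\tau^j\ell_\delta$, since $D_\tau\ell_\delta=e^{-\ell_\delta}D_\tau\Psi_\delta$. Hence $y\mapsto\ell_\delta(y,\cdot/y)$ is a continuous map from $I$ to $\mathcal L'$. The integrals on the left are limits of Riemann sums with nonnegative coefficients, and the lemma follows. □

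**Proof of Theorem 3.3.** Suppose that $h_1^2$ is $\chi^2_{1+\epsilon}$ with $0<\epsilon<1$. Then $h=\sup_{\mathcal D}\xi_d$ is almost surely positive and equals $h_1$.

If $0$ were outside the closed convex hull of $\mathcal D$, a separating vector and the Cameron–Martin theorem would give $P(h<0)>0$. So some probability $\rho$ on $\mathcal D$ has barycenter $0$. Then $\int\xi\,d\rho=0$, and $\int|\xi|\,d\rho\le2h$.

If the support of $\rho$ contained two linearly independent vectors, the integrals of $\xi$ over small neighborhoods of them would form a nondegenerate Gaussian pair bounded by $2h$. This would give $P(h\le u)\lesssim u^2$, whereas this probability has order $u^{1+\epsilon}$. Hence $\mathcal D$ contains two opposite vectors $\pm e$.

Put $\xi_d^\perp=\xi_d-\langle d,e\rangle\xi_e$, $Y=\sup_{\mathcal D}\xi^\perp_d$ and $s^2=\max_{\mathcal D}\operatorname{Var}\xi_d^\perp$. For $d$ attaining the last maximum, the triangle $e,-e,d$ has perimeter $2+2\sqrt{1+s}$. By Cauchy's perimeter formula,

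$$\frac{1+\sqrt{1+s}}{\sqrt{2\pi}}=E\max(|\xi_e|,\xi_d)\le Eh=\frac2{\sqrt{2\pi}}+O(\epsilon).$$

Thus $s\lesssim\epsilon$, with an absolute constant.

Next, $|\xi_e|\le h$ and $Y\le2h$. By independence,

$$P(h\le1/20)\le P(|\xi_e|\le1/20)\,P(Y\le1/10).$$

For small $\epsilon$, a median of $Y$ is therefore at most $1/10$. Gaussian concentration about the median gives $P(Y\ge1/5)\le e^{-1/(200s^2)}=o(\epsilon)$.

Given $\xi^\perp$, $h$ is a convex $1$-Lipschitz function of $\xi_e$, at least $|\xi_e|$, and equal to $Y$ at $0$. If $Y<u$, its sublevel set at $u$ is an interval of $[-u,u]$, whose $\delta$-neighborhood lies in the sublevel set at $u+\delta$. So the density of $h$ at $u$ is at least $P(Y<u)$ times that of $|\xi_e|$. At $u=1/5$ this reads

$$\frac{\sqrt\pi\,(5\sqrt2)^{-\epsilon}}{\Gamma((1+\epsilon)/2)}\ge1-o(\epsilon).$$

At $\epsilon=0$, the left side equals $1$ and has derivative $-\log(5\sqrt2)-\frac12\Gamma'(\frac12)/\Gamma(\frac12)<-0.9$. This is a contradiction for all $\epsilon$ below an absolute constant. □

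**Proof of Proposition 4.2.** The argument adapts the one of Kirchheim and Preiss (2002) for the density theorem of Marstrand (1964).

Consider the nonempty closed sets $T\subset\mathbb R^N$ such that $|Z|^2-\operatorname{dist}^2(Z,r(T-\mu))$ has the given law for all $\mu\in T$ and $r>0$. This family contains $C$. It is stable under translations, dilations and locally uniform limits of distance functions. Choose a member $T$ whose affine hull $A$ has the least dimension.

The function $V(x)=E\operatorname{dist}^2(x+Z,T)$ is real analytic on $A$ and equals a constant $V_0$ on $T$. Suppose that it is not constant on $A$. Let $j\ge1$ be the least order of a derivative of $V-V_0$ along $A$ which does not vanish identically on $T$. Some derivative of order $j-1$ then vanishes on $T$ and has a nonzero gradient at some $\mu\in T$. Any limit of $r(T-\mu)$ as $r\to\infty$ lies in a hyperplane of $A-\mu$, which contradicts minimality.

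So $V$ is constant on $A$. Gaussian convolution on $A$ is injective on functions of polynomial growth. Hence $\operatorname{dist}^2(\cdot,T)$ is constant on $A$, so $T=A$ and the law is $\chi^2_{\dim A}$. □
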